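\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of Small Batches in\\ Stochastic Difference-of-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well momentum can replace large batches in the stochastic difference-of-convex
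algorithm (DCA). The convex part of the objective is known and $\rho$-strongly convex. The
sampled concave part is $L$-smooth with gradient variance $\sigma^2$, and the initial gap is
$\Delta$. Put $\kappa=L/\rho$ and $\N=\Delta\sigma^2/(\rho^3\eps^4)$. Chayti and Jaggi showed
that damped DCA with Polyak momentum (MDCA) finds an $\eps$-approximate fixed point of the DCA
map with a constant batch size and $\mathcal O(\kappa\N)$ samples. We show that this can be
improved by exactly a factor $\sqrt\kappa$ among methods that average past gradients and past
subproblem solutions with time-invariant weights. For small $\eps$, every such method needs
$\Omega(\sqrt\kappa\,\N)$ samples, whatever its weights and memory, unless its batch size is
$\Omega(\sigma^2/(\rho\eps)^2)$. Large batches need only $\mathcal O(\N)$ samples. Damping the
step twice attains the lower bound with batch size one, whereas MDCA needs $\Omega(\kappa\N)$
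samples under every constant tuning. Without a bound on $L$, a case that Chayti and Jaggi left
open, the fixed-point residual of MDCA admits no convergence rate, even with exact and bounded
gradients.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Our subject is the difference-of-convex (DC) program
\begin{equation}
\label{eq:problem}
\min_{x\in\R^d}\; F(x):=f(x)-H(x)-r_2(x),
\end{equation}
in which $f$ is $\rho$-strongly convex, $H$ and $r_2$ are convex, and $H$ is $L$-smooth and
available only through stochastic gradients. A DCA step linearizes $H+r_2$ and minimizes the
resulting convex function. Since the step is nonlinear in the gradient, unbiased noise produces
a biased step. The noise therefore has to be averaged out first, either at one point (a batch)
or along the trajectory (momentum). We show that these two options have different costs when
$\kappa:=L/\rho$ is large.

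\paragraph{Example 1 (Truncated losses).}
A smoothed ramp loss is the difference of two softplus functions, and a small ridge added to
both makes the convex side strongly convex. Then $\rho$ is the ridge parameter, while $L$
grows with the sharpness of the truncation. This is the type of objective used in the
experiments of \citet{CJ}. A hard truncation is the limit $\kappa\to\infty$.

\paragraph{Example 2 (A gradient that averaging misses).}
Here is an informal picture of our hard instances. Write $x=(y,z)$ and let $f$ contain the term
$\frac\beta2\|z\|_1$. As the iterate travels along the $y$-axis, the partial derivative of $H$
in some $z_j$ rises to $\beta$ and falls back to zero. An exact DCA step would move $z_j$ and
decrease $F$. An average over a longer stretch of the trajectory stays below the threshold
$\beta/2$, so $z_j$ never moves. A convex function with curvatures $\rho$ in $y$ and $L$ in $z$
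can have a mixed derivative of order $\sqrt{\rho L}$. This is where $\sqrt\kappa$ comes from.

\paragraph{Stochastic DC: known rates.}
Early guarantees for stochastic DCA rely on large batches or inner loops \citep{NS,Xu}.
\citet{CJ} removed the large batches by combining Polyak momentum with a damped step, in an
algorithm they call MDCA. They also proposed the DCA fixed-point residual as a criterion that
allows nonsmooth $f$ and $r_2$. For this criterion their Theorem~3 gives
$\mathcal O(\kappa\N)$ samples, where
\[
\N:=\frac{\Delta\sigma^2}{\rho^3\eps^4}.
\]
They leave open both lower bounds for constant-batch methods and the case of nonsmooth $H$.
Single-loop methods for nonsmooth DC problems exist for a relaxed criterion, which asks only
for proximity to points whose subgradients nearly agree \citep{Hu}, and momentum has since been
applied to constrained DC-regularized problems \citep{Li}. Worst-case examples are known for
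deterministic DCA \citep{AKZ,GT}.

\paragraph{Momentum and lower bounds.}
Momentum replaces large batches at no loss in order for normalized SGD \citep{CM} and for the
proximal gradient method \citep{GRS}. For~\eqref{eq:problem}, the oracle lower bound of
\citet{Arj} gives $\Omega(\N)$, and large batches attain it (Proposition~\ref{prop:batch}).
Oracle complexity therefore cannot tell whether momentum has to pay for $\kappa$. We prove a
lower bound for a class of time-invariant methods, as \citet{ASS} did for convex quadratics.
\citet{Kid} proved limitations of particular momentum schemes in least squares. We know of no
earlier result that separates momentum from large batches in DC programming.

\paragraph{Contributions.}
Call a batch size \emph{small} if it is at most a small universal constant times
$\sigma^2/(\rho\eps)^2$. Table~\ref{tab:rates} collects the rates.
\begin{itemize}[leftmargin=*]
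\item We prove a \textbf{lower bound of $\Omega(\sqrt\kappa\,\N)$ samples} for every small-batch
  DCA that averages gradients and subproblem solutions with time-invariant weights
  (Theorem~\ref{thm:lower}). The weights may depend on all problem constants, on $\eps$ and on
  the horizon.
\item We give a \textbf{matching algorithm}. One extra averaging step reduces the cost of MDCA
  to $\mathcal O(\sqrt\kappa\,\N)$ with no new assumption (Theorem~\ref{thm:upper}). Retuning
  MDCA cannot achieve this (Theorem~\ref{thm:mdca}).
\item We show that \textbf{smoothness of $H$ cannot be dropped}. For every damping schedule and
  every momentum schedule in $(0,\frac12]$, the residual of MDCA can stay of constant order
  for arbitrarily long, even with exact gradients (Theorem~\ref{thm:nonsmooth}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Samples & Upper bound & Lower bound\\
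\midrule
MDCA (Polyak), small batch & $\Theta(\kappa\N)$ & \citet{CJ} & Theorem~\ref{thm:mdca}\\
Best averaged DCA, small batch & $\Theta(\sqrt\kappa\,\N)$ & Theorem~\ref{thm:upper}
  & Theorem~\ref{thm:lower}\\
DCA, large batch & $\Theta(\N)$ & standard & \citet{Arj}\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity for the fixed-point residual, for $\kappa\ge4$ and small
$\eps$.}
\label{tab:rates}
\end{table}

\paragraph{Notation.}
Norms are Euclidean unless marked otherwise, and $s_+:=\max\{s,0\}$. The symbols
$\mathcal O,\Omega,\lesssim,\gtrsim$ hide universal constants only. For convex $h:\R\to\R$ we
write $B_h(y',y):=h(y')-h(y)-h'(y)(y'-y)$.

\section{Setup, assumptions, and convergence criterion}
\label{sec:setup}

\subsection{Problem class}

\begin{assumption}[Components]
\label{assu:comp}
The function $f$ is proper, closed and $\rho$-strongly convex. The functions $H$ and $r_2$ are
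finite and convex, and $H$ is $L$-smooth. The starting point $x^0\in\dom f$ satisfies
$F(x^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Oracle]
\label{assu:oracle}
A query at $x$ uses a fresh independent sample and returns a random vector with mean
$\nabla H(x)$ and variance at most $\sigma^2$.
\end{assumption}

Let $\mathcal P(\rho,L,\Delta,\sigma)$ be the class of these instances, in all dimensions. In
the notation of \citet{CJ}, $f=G+r_1$ and $\rho=\rho_1$. They also assume that $H+r_2$ is
strongly convex. Our upper bounds do not need this. All our hard instances satisfy it, because
they have $r_2=0$ and a $\rho/4$-strongly convex $H$.

\subsection{Convergence criterion}

The exact DCA map and the residual of \citet{CJ}, which they denote by $R_{\min}$, are
\[
\mathcal T(x,w):=\arg\min_u\bigl\{f(u)-\langle\nabla H(x)+w,u\rangle\bigr\},
\qquad
R(x):=\min_{w\in\partial r_2(x)}\|\mathcal T(x,w)-x\|^2 .
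\]
The residual is zero exactly at DC-critical points. As in their work, the output is $x^\tau$
with $\tau$ uniform on $\{0,\dots,T-1\}$. We call a method \emph{$\eps$-accurate at horizon
$T$} if
\[
\E\sqrt{R(x^\tau)}\le\eps\qquad\text{on every instance of }\mathcal P(\rho,L,\Delta,\sigma).
\]
Our lower bounds assume only this. Our upper bounds establish the stronger guarantee
$\E R(x^\tau)\le\eps^2$ used by \citet{CJ}.

Dividing the objective and the oracle by $\rho$ changes neither $R$ nor the iterates of the
methods below. \textbf{All lemmas and proofs therefore take $\rho=1$ and $L=\kappa$.} The
general statements follow on replacing $(\Delta,\sigma)$ by $(\Delta/\rho,\sigma/\rho)$.

\section{Algorithms}
\label{sec:algorithms}

\subsection{Averaged DCA}

\begin{algorithm}[ht]
\caption{Averaged DCA}
\label{alg:avg}
\begin{algorithmic}[1]
\Require $x^0$; nonnegative weights $(a_k)_{k\ge0}$ and $(p_k)_{k\ge0}$, each summing to one;
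batch sizes $b_0$ and $b$.
\For{$t=0,1,2,\dots$}
\State Let $\hat g^t$ be the mean of $b$ oracle answers at $x^t$ (of $b_0$ answers if $t=0$).
\State $g^t=\sum_{k\ge0}a_k\hat g^{t-k}$, where $\hat g^s:=\hat g^0$ for $s<0$.
\State $u^t=\arg\min_u\{f(u)-\langle g^t+w^t,u\rangle\}$, where $w^t\in\partial r_2(x^t)$.
\State $x^{t+1}=\sum_{k\ge0}p_ku^{t-k}$, where $u^s:=x^0$ for $s<0$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:avg} defines the class we study. Plain stochastic DCA has $a_0=p_0=1$. By
\emph{MDCA} we always mean the Polyak version,
\begin{equation}
\label{eq:mdca}
x^{t+1}=(1-\eta)x^t+\eta u^t,\qquad g^{t+1}=(1-\alpha)g^t+\alpha\hat g^{t+1},
\qquad g^0=\hat g^0,
\end{equation}
which has $a_k=\alpha(1-\alpha)^k$ and $p_k=\eta(1-\eta)^k$. The class also contains sliding
windows, delays, power-law memory, and all mixtures and cascades of momentum buffers, on either
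sequence.

\subsection{Discussion of the model}

\paragraph{Why time-invariant weights.}
With time-varying weights, a method of batch size one can hold its iterate still and
accumulate a large batch. A lower bound for small batches has to exclude this disguise, and
time invariance does so.

\paragraph{A wider class.}
Our main construction needs less structure. A \emph{linear DCA} replaces lines 3 and 5 by
\[
g^t=\sum_{s=0}^ta_{t,s}\hat g^s,\qquad x^{t+1}=x^0+\sum_{s=0}^tp_{t,s}(u^s-x^0),
\]
with arbitrary real coefficients fixed in advance. This covers extrapolation, and MDCA with
schedules $(\alpha_t,\eta_t)$. An averaged DCA has $a_{t,s}=a_{t-s}$ for $s\ge1$.

\section{Analysis: drift, memory, and lower bounds}
\label{sec:analysis}

Section~\ref{sec:hide} shows that a method has a large residual if it moves far within the
memory of its estimator. Section~\ref{sec:memory} shows that noise forces this memory to be
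long. Sections~\ref{sec:lower}--\ref{sec:nonsmooth} derive the lower bounds. Throughout,
$\kappa\ge4$, and
\[
n:=\frac{\sigma^2}{b\rho^2\eps^2}
\]
is the number of batches needed to estimate one gradient to accuracy $\rho\eps$.

\subsection{Hiding a gradient from the estimator}
\label{sec:hide}

The first lemma prescribes the transverse gradient of a convex function along a line. Its
proof is the conjugate construction for smooth convex interpolation of \citet{THG} (see also
\citealp{AM}), with the dual domain restricted to control growth.

\begin{lemma}[Extension]
\label{lem:ext}
Let $h:\R\to\R$ be $\frac12$-strongly convex and $\frac\kappa4$-smooth. Let $\phi:\R\to\R^J$
satisfy $\|\phi\|\le\beta$ and
\begin{equation}
\label{eq:phi}
\|\phi(y)-\phi(y')\|^2\le\tfrac\kappa2B_h(y',y)\qquad\text{for all }y,y'.
\end{equation}
Then there is a $\frac14$-strongly convex, $\kappa$-smooth $H:\R\times\R^J\to\R$ with
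\[
H(y,0)=h(y),\qquad\nabla H(y,0)=(h'(y),\phi(y)),\qquad
H(y,z)\le h(y)+\beta\|z\|+\tfrac18\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Put $h_0(y):=h(y)-y^2/8$ and $W:=(h_0',\phi)$. Then $B_{h_0}\ge B_h/2$, and smoothness gives
$|h_0'(y)-h_0'(y')|^2\le\frac\kappa2B_{h_0}(y',y)$. Hence
$\frac2{3\kappa}\|W(y)-W(y')\|^2\le B_{h_0}(y',y)$. For $q=(q_0,q_1)\in\R\times\R^J$ define
\[
\Phi(q):=\sup_{y'}\Bigl\{q_0y'-h_0(y')+\tfrac2{3\kappa}\|q-W(y')\|^2\Bigr\}
\quad\text{if }\|q_1\|\le\beta,
\]
and $\Phi(q):=+\infty$ otherwise. The preceding inequality gives
$\Phi(W(y))=h_0'(y)y-h_0(y)$. Thus $\Phi$ is proper, closed and $\frac4{3\kappa}$-strongly
convex, so its conjugate $\Phi^*$ is convex and $\frac{3\kappa}4$-smooth. Taking $y'=y$ in the
supremum shows that $\Phi^*(y,z)\le h_0(y)+\beta\|z\|$. At $z=0$ the point $q=W(y)$ attains
this bound, so $\Phi^*(y,0)=h_0(y)$ and $\nabla\Phi^*(y,0)=W(y)$. Set
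$H:=\Phi^*+\frac18\|\cdot\|^2$.
\end{proof}

A \emph{base instance} is a one-dimensional instance with exact gradients, starting point $0$,
$f(y)=y^2/2$, $r_2=0$ and $H=h$, where $h$ is $\frac12$-strongly convex and $1$-smooth and the
initial gap is at most $\Delta/2$. Fix a linear DCA, a horizon $T$ and a base instance, and let
$y^0,y^1,\dots$ be the iterates. Call an open interval $I$ \emph{light} if
\[
\sum_{0\le s\le t:\ y^s\in I}|a_{t,s}|\le\tfrac12\qquad\text{for every }t<T .
\]
Let $\ell(y)$ be the largest $\ell\in[0,\sqrt{\Delta/\kappa}]$ for which $(y-\ell,y+\ell)$ is
light. Subintervals of light intervals are light, so the function $\ell$ is $1$-Lipschitz.

\begin{lemma}[Hidden gradients]
\label{lem:hide}
There is an instance of $\mathcal P(1,\kappa,\Delta,0)$ on which the method has iterates
$x^t=(y^t,0)$ and
\[
\sqrt{R(x^t)}\ge\frac{\sqrt\kappa}{80}\,\ell(y^t)\qquad\text{for all }t<T .
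\]
\end{lemma}

\begin{proof}
\textbf{Covering.} Go through the points $y^t$ with $t<T$ and $\ell(y^t)>0$ in order of
decreasing $\ell$. Keep a point unless it is within $\ell(\zeta)/4$ of a point $\zeta$ already
kept. Let $\zeta_1,\dots,\zeta_J$ be the kept points, put $\ell_j:=\ell(\zeta_j)$, and define
\[
\phi_j(y):=\frac{\sqrt\kappa}{10}
\min\Bigl\{\frac{\ell_j}4,\ \Bigl(\frac{\ell_j}2-|y-\zeta_j|\Bigr)_+\Bigr\},
\qquad\beta_j:=\max\phi_j=\frac{\sqrt\kappa\,\ell_j}{40}.
\]
For every $t<T$ with $\ell(y^t)>0$ there is a $j$ with $\ell_j\ge\ell(y^t)$ and
$\phi_j(y^t)=\beta_j$.

If $\phi_j(y)>0$, then $\frac23\ell(y)<\ell_j<2\ell(y)$ by the Lipschitz property. The centres
with $\phi_j(y)>0$ therefore lie within $\ell(y)$ of $y$ and are more than $\ell(y)/6$ apart,
so there are at most $12$ of them. Consequently
\[
\|\phi\|\le\beta:=\sqrt\Delta/10,\qquad
\|\phi(y)-\phi(y')\|^2\le\tfrac{12\kappa}{100}(y-y')^2\le\tfrac\kappa2B_h(y',y).
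\]

\textbf{Instance.} Take $H$ from Lemma~\ref{lem:ext}, $x^0=0$, and
\[
f(y,z):=\tfrac12y^2+\tfrac12\|z\|^2+\tfrac12\sum_j\beta_j|z_j| .
\]
The function $F(\cdot,0)$ is the base objective, and
$F(y,z)\ge F(y,0)+\frac38\|z\|^2-\beta\|z\|\ge F(y,0)-\beta^2$. So the initial gap is at most
$\Delta$.

\textbf{Trajectory.} Suppose $x^s=(y^s,0)$ for all $s\le t$. The set $\{\phi_j>0\}$ is light,
so the $z_j$-coordinate of $g^t$ is at most $\beta_j/2$ in absolute value. The $z$-part of
$u^t$ is therefore zero, and its $y$-part is the same as on the base instance. By induction
$x^t=(y^t,0)$ for all $t<T$. In contrast, the $z_j$-coordinate of $\mathcal T(x^t,0)$ is
$(\phi_j(y^t)-\beta_j/2)_+$. For the index $j$ found above, this equals
$\beta_j/2\ge\sqrt\kappa\,\ell(y^t)/80$.
\end{proof}

\begin{remark}[Accurate methods form batches]
\label{rem:cluster}
Suppose $\sum_{s=1}^ta_{t,s}^2\le1/n$ for all $t$, so that the main-loop noise in $g^t$ has
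variance at most $\eps^2$. By Cauchy--Schwarz, an interval is light if it avoids $y^0$ and
contains at most $n/4$ iterates. An $\eps$-accurate method has
$\E\ell(y^\tau)\le80\eps/\sqrt\kappa$. So, for $\eps^2$ small compared with $\Delta$, a typical
iterate lies within $\mathcal O(\eps/\sqrt\kappa)$ either of $y^0$ or of $n/4$ iterates. This
holds for signed and time-varying weights as well.
\end{remark}

\subsection{Noise forces a long memory}
\label{sec:memory}

For $0<\theta\le\sqrt\Delta/2$, the \emph{ramp of slope $\theta$} is the base instance with
\[
h(0)=0,\qquad h'(y)=\theta+y-\tfrac12(y-D)_+,\qquad D:=\frac\Delta{4\theta}.
\]
Its objective has slope $-\theta$ up to $D$ and its minimum at $D+2\theta$. The gap is
$\theta D+\theta^2\le\Delta/2$, and $\sqrt{R(y)}=\theta$ for $y\le D$.

We view the weights of an averaged DCA as the laws of two independent random lags,
\[
\PP(A=k)=a_k,\qquad\PP(K=k+1)=p_k\qquad(k\ge0).
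\]
On the ramp, set $y^t:=0$ for $t<0$, and $\omega^t:=h'(y^t)-\theta$.

\begin{lemma}[Motion on the ramp]
\label{lem:ramp}
The iterates of an averaged DCA on the ramp are nondecreasing. For all integers $t$ and
$j\ge1$,
\begin{gather}
y^t=\theta\,\PP(K\le t)+\E\,\omega^{t-A-K},\label{eq:renewal}\\
(y^t-y^{t-j})\,\PP(A+K\ge j)\le\theta.\label{eq:speed}
\end{gather}
For MDCA with any schedules $\alpha_t,\eta_t\in(0,1]$, and all $t\ge0$,
\begin{equation}
\label{eq:order}
y^t<y^{t+1}\le g^t\le h'(y^t)\le y^t+\theta .
\end{equation}
\end{lemma}

\begin{proof}
For every integer $t$ we have $u^t=\theta\mathbf 1\{t\ge0\}+\E\,\omega^{t-A}$ and
$y^t=\E\,u^{t-K}$. This gives~\eqref{eq:renewal}. Since $A+K\ge1$ and $h'$ is increasing,
monotonicity follows by induction. As $\omega^s\le y^s$, \eqref{eq:renewal} implies
$\E[y^t-y^{t-A-K}]\le\theta$, and hence~\eqref{eq:speed}.

For MDCA we have $u^t=g^t$, and $y^t<g^t\le h'(y^t)$ holds at $t=0$. If it holds at $t$, then
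$y^t<y^{t+1}\le g^t<h'(y^{t+1})$. Hence $y^{t+1}\le g^t<g^{t+1}\le h'(y^{t+1})$.
\end{proof}

The next proof uses the fact that a kink turns noise into bias. \citet{GRS} give a related
noise-floor example for the proximal gradient method.

\begin{lemma}[Memory]
\label{lem:memory}
Let $\eps^2\le2^{-14}\Delta$, and let an averaged DCA be $\eps$-accurate at horizon $T$. Let
$t_*$ be the first time at which $y^t>D$ on the ramp of slope $8\eps$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $t_*\le T/8$ and $\PP(A+K\ge t_*)\le1/64$.
\item Every set $S$ of lags with $\PP(A\in S)\ge1/32$ has $|S|\ge n/448^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Before time $t_*$ we have $\sqrt R=8\eps$, so accuracy forces $t_*\le T/8$. Taking
$t=j=t_*$ in~\eqref{eq:speed} bounds the probability by $\theta/D=256\eps^2/\Delta\le1/64$.

(ii) Take $f(x)=x^2/2$ for $x\ge0$ and $+\infty$ otherwise, $H(x)=x^2/4$ and $x^0=0$, with
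additive Gaussian noise of variance $\sigma^2$. All iterates are nonnegative, and
$\sqrt{R(x)}=x/2$. Put
\[
s^2:=\frac{\sigma^2}b\sum_{k<t_*}a_k^2 .
\]
The true gradients are nonnegative. So for $t\ge t_*$, the estimator $g^t$ is bounded below by
a centred Gaussian variable of variance at least $s^2$, and
$\E u^t=\E(g^t)_+\ge s/\sqrt{2\pi}$. By (i), $\E x^t\ge\frac{63}{64}s/\sqrt{2\pi}$ for
$t\ge2t_*$. These times make up at least three quarters of the horizon, so
\[
\eps\ge\frac34\cdot\frac12\cdot\frac{63}{64}\cdot\frac s{\sqrt{2\pi}}\ge\frac s7 .
\]
Thus $\sum_{k<t_*}a_k^2\le49/n$. By (i) and Cauchy--Schwarz,
$\PP(A\in S)\le\frac1{64}+7\sqrt{|S|/n}$, which gives the claim.
\end{proof}

\subsection{Lower bound: all averaged methods}
\label{sec:lower}

\begin{theorem}[The price of small batches]
\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\kappa\ge4$,
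$L\eps^2\le c\Delta$ and $b\le c\,\sigma^2/(\rho\eps)^2$. If an averaged DCA with any weights
and any $b_0$ is $\eps$-accurate at horizon $T$, then
\[
bT\ \ge\ c\,\sqrt\kappa\;\frac{\Delta\sigma^2}{\rho^3\eps^4}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The method must cross a ramp of length $D$, which is of order $\Delta/\eps$. By
Lemma~\ref{lem:memory} its gradient weights are spread over $\Omega(n)$ lags.
By~\eqref{eq:renewal} the same weights smooth its motion, so it cannot advance in isolated
jumps. These facts give $\sum_t\ell(y^t)\gtrsim nD$, and Lemma~\ref{lem:hide} then gives
$\eps T\gtrsim\sqrt\kappa\,nD$. Appendix~\ref{app:lower} contains the proof.
\end{proof}

\begin{remark}[Proximal terms]
\label{rem:prox}
Add $\frac\varrho2\|u-x^t\|^2$ to the subproblem, for any $\varrho\ge0$.
Theorem~\ref{thm:lower} remains true provided $\sum_ka_k^2\le49/n$, that is, provided the
momentum is tuned to bring the noise in $g^t$ down to order $\rho\eps$. Indeed, this hypothesis
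gives Lemma~\ref{lem:memory}(ii) directly, and the proof of Lemma~\ref{lem:hide} is unchanged.
On the ramp $u^t=(g^t+\varrho y^t)/(1+\varrho)$, so~\eqref{eq:renewal} holds with $K$ replaced
by a sum of independent copies of $K$, their number being geometric with mean $1+\varrho$.
\end{remark}

\subsection{Lower bound: MDCA}
\label{sec:mdca}

For the weights of MDCA there is a stronger bound. It matches Theorem~3 of \citet{CJ} in every
parameter.

\begin{theorem}[One damping step is not enough]
\label{thm:mdca}
There is a universal constant $c>0$ with the following property. Let $\kappa\ge4$,
$\rho\eps^2\le c\Delta$ and $b\le c\,\sigma^2/(\rho\eps)^2$. If MDCA with any
$\alpha,\eta\in(0,1]$ and any $b_0$ is $\eps$-accurate at horizon $T$, then
\[
bT\ \ge\ c\,\kappa\;\frac{\Delta\sigma^2}{\rho^3\eps^4}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Ramps settle the cases $\eta\lesssim\alpha/\kappa$ and $\eta\gtrsim\alpha$. In between, we let
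the noise move the iterate. A rare large sample pushes one coordinate across a zone of
curvature about $\alpha/\eta$ in about $1/\alpha$ steps, at no cost in objective value. Hiding
a gradient in that zone leaves a residual $R$ of order $\kappa\eta\sigma^2/b$.
Appendix~\ref{app:mdca} contains the proof.
\end{proof}

\subsection{Lower bound: no smoothness constant}
\label{sec:nonsmooth}

\begin{theorem}[No rate without smoothness]
\label{thm:nonsmooth}
Consider MDCA with any schedules $\alpha_t\in(0,\frac12]$ and $\eta_t\in(0,1]$, or any averaged
DCA with $a_0p_0>0$ and $\max_ka_k\le\frac12$. For every $T\ge2$ there are $L<\infty$ and an
instance of $\mathcal P(\rho,L,\Delta,0)$ on which
\[
R(x^t)\ge\frac\Delta{6400\rho}\quad\text{for all }t<T,
\qquad\text{and}\qquad
\sup_{\dom f}\|\nabla H\|=\mathcal O\bigl(\sqrt{\rho\Delta}\bigr).
\]
\end{theorem}

\begin{proof}
Take the ramp of slope $\theta=\sqrt\Delta/2$. Its iterates increase strictly. For MDCA this
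is~\eqref{eq:order}. In the other case it follows from $y^1=\theta p_0$ and
$y^{t+1}-y^t\ge a_0p_0(\omega^t-\omega^{t-1})$. Choose $\kappa\ge4$ so large that
$\sqrt{\Delta/\kappa}$ is smaller than each gap between $y^0,\dots,y^{T-1}$. Since
$a_{t,s}\le\frac12$ for $s\ge1$, we get $\ell(y^t)=\sqrt{\Delta/\kappa}$ for $1\le t<T$.
Lemma~\ref{lem:hide} gives the bound on $R$ at these times, and $R(x^0)\ge\theta^2$.

All the points $x^t$, $u^t$ and $\mathcal T(x^t,0)$ have $0\le y\le\frac32\sqrt\Delta$ and
$\|z\|\le\sqrt\Delta/10$. Restricting $f$ to the ball of radius $2\sqrt\Delta$ therefore changes
none of them. By Lemma~\ref{lem:ext} and convexity, $|H|=\mathcal O(\Delta)$ on the ball of
radius $4\sqrt\Delta$. Hence $\|\nabla H\|=\mathcal O(\sqrt\Delta)$ on the smaller ball.
\end{proof}

Thus a bound on the second moment of the stochastic subgradients cannot replace smoothness in
the residual guarantee for MDCA. For an averaged DCA, the condition $\max_ka_k\le\frac12$ is
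forced by Lemma~\ref{lem:memory}(ii) whenever the method is accurate with a small batch.

\section{Doubly damped variant}
\label{sec:upper}

Keep the Polyak estimator of~\eqref{eq:mdca}, put $v^0:=x^0$, and replace the damped step by
\begin{equation}
\label{eq:dd}
v^{t+1}=(1-\eta)v^t+\eta u^t,\qquad x^{t+1}=(1-\eta)x^t+\eta v^{t+1}.
\end{equation}
This is the averaged DCA with $p_k=(k+1)\eta^2(1-\eta)^k$. It stores one more vector than MDCA.
Write
\[
e^t:=g^t-\nabla H(x^t),\qquad\delta^t:=\nabla H(x^{t+1})-\nabla H(x^t).
\]
We analyse it with the primal--dual potential of DC programming \citep{BB}. The second average
in~\eqref{eq:dd} can be read as a Bregman proximal step in the dual variable, an observation
that \citet{LZ} made in convex optimization.

\begin{lemma}[Descent with control of the gradient drift]
\label{lem:energy}
For every $\eta\in(0,1]$ and every sequence $(g^t)$, the iteration~\eqref{eq:dd} satisfies
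\[
\sum_{t<T}\Bigl(\frac14\|u^t-v^t\|^2+\frac{\|\delta^t\|^2}{2\kappa\eta^2}\Bigr)
\le\frac\Delta\eta+\sum_{t<T}\|e^t\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi:=H+r_2$ and $q^t:=\nabla H(x^t)+w^t$, and let
$\varphi_t:=\varphi(x^t)+\langle q^t,\cdot-x^t\rangle$ be the linearization at $x^t$. The
potential $\mathcal V^t:=f(v^t)-\varphi_t(v^t)$ satisfies $\mathcal V^0=F(x^0)$ and
$\mathcal V^t\ge F(v^t)\ge\inf F$.

Since $g^t+w^t\in\partial f(u^t)$ and $f$ is $1$-strongly convex,
\begin{align*}
(f-\varphi_t)(v^{t+1})-\mathcal V^t
&\le\eta\bigl[f(u^t)-f(v^t)-\langle q^t,u^t-v^t\rangle\bigr]\\
&\le\eta\bigl[\langle e^t,u^t-v^t\rangle-\tfrac12\|u^t-v^t\|^2\bigr]
\le\eta\|e^t\|^2-\tfrac\eta4\|u^t-v^t\|^2 .
\end{align*}
Next, $v^{t+1}-x^{t+1}=\frac{1-\eta}\eta(x^{t+1}-x^t)$. Convexity of $r_2$ and the two standard
cocoercivity inequalities for $H$ give
\begin{align*}
(\varphi_{t+1}-\varphi_t)(v^{t+1})
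&=\varphi(x^{t+1})-\varphi_t(x^{t+1})+\frac{1-\eta}\eta\langle q^{t+1}-q^t,x^{t+1}-x^t\rangle\\
&\ge\Bigl(\frac12+\frac{1-\eta}\eta\Bigr)\frac{\|\delta^t\|^2}\kappa
\ge\frac{\|\delta^t\|^2}{2\kappa\eta}.
\end{align*}
Subtract the second display from the first, sum over $t$, and divide by $\eta$.
\end{proof}

The analysis of MDCA bounds $\|\delta^t\|^2$ by $\kappa^2\eta^2$ times the squared DCA step.
Lemma~\ref{lem:energy} has $\kappa\eta^2$ in place of $\kappa^2\eta^2$, so the damping parameter
can be $\sqrt\kappa$ times larger.

\begin{theorem}[Matching rate]
\label{thm:upper}
Let Assumptions~\ref{assu:comp} and~\ref{assu:oracle} hold with $\kappa\ge1$. For
$\alpha\in(0,1]$ and $\eta=\alpha/(2\sqrt\kappa)$, the doubly damped method satisfies
\[
\E R(x^\tau)\le\frac{102\sqrt\kappa\,\Delta}{\rho\alpha T}
+\frac{54\sigma^2}{\rho^2b_0\alpha T}+\frac{54\alpha\sigma^2}{\rho^2b}.
\]
If $\rho\eps^2\le\Delta$ and $1\le b\le\sigma^2/(\rho\eps)^2$, then the choices
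\[
\alpha=\frac{b\rho^2\eps^2}{108\sigma^2},\qquad
b_0=\Bigl\lceil\frac{\sigma^2}{\rho\Delta}\Bigr\rceil,\qquad
T=\Bigl\lceil\frac{312\sqrt\kappa\,\Delta}{\rho\alpha\eps^2}\Bigr\rceil
\]
give $\E R(x^\tau)\le\eps^2$ with $b_0+bT=\mathcal O(\sqrt\kappa\,\N)$ samples.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, combines Lemma~\ref{lem:energy} with the usual variance
recursion. For comparison we record the large-batch rate. It is a standard argument
(cf.\ \citealp{NS}) and also follows from the descent inequality of \citet{CJ}.

\begin{proposition}[Large batches]
\label{prop:batch}
Plain stochastic DCA with $b_0=b$ satisfies
$\E R(x^\tau)\le8\Delta/(\rho T)+10\sigma^2/(\rho^2b)$, whatever $L$ is.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:energy} with $\eta=1$, so that $v^t=x^t$. The solution of the subproblem is
$1$-Lipschitz in its linear term, so $R(x^t)\le2\|e^t\|^2+2\|u^t-x^t\|^2$. Finally,
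$\E\|e^t\|^2\le\sigma^2/b$.
\end{proof}

For small $\eps$, the batch size $b=\lceil20\sigma^2/(\rho\eps)^2\rceil$ thus costs
$\mathcal O(\N)$ samples in total. The batch threshold in Theorems~\ref{thm:lower}
and~\ref{thm:mdca} is therefore sharp up to a constant.

No algorithm improves on $\N$. By \citet[Theorem~3]{Arj}, if $\eps'$ is at most a small
constant times $\sqrt{L'\Delta}$, then reaching $\E\|\nabla F\|\le\eps'$ on $L'$-smooth
functions with gap $\Delta$ takes $\Omega(L'\Delta\sigma^2/\eps'^4)$ queries. Apply this with
$L'=\rho/2$ and $\eps'=\rho\eps$, and put $f=\frac\rho2\|\cdot\|^2$ and $H=f-F$, so that
$\sqrt R=\|\nabla F\|/\rho$.

\section{Discussion and Conclusion}

\paragraph{Summary of the results.}
The residual guarantee of \citet{CJ} is tight for MDCA. Changing the averaging weights improves
it by a factor $\sqrt\kappa$, and no choice of time-invariant averaging weights improves it
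further. The remaining factor $\sqrt\kappa$ disappears once the batch size reaches order
$\sigma^2/(\rho\eps)^2$.

\paragraph{Why momentum pays for smoothness.}
DCA does not need $H$ to be smooth, because it uses the gradient at a single point. A batch
keeps this property. Momentum mixes gradients from different points, and the mixture is
reliable only if those points lie within about $\eps/\sqrt\kappa$ of each other. A large-batch
method can move by $\eps$ for every $\sigma^2/(\rho\eps)^2$ samples, while a time-invariant
small-batch method can move by only $\eps/\sqrt\kappa$.

\paragraph{Limitations and open questions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Class of methods.} Theorem~\ref{thm:lower} is a lower bound for
  Algorithm~\ref{alg:avg} and is not an oracle lower bound. For signed weights and for proximal
  terms we prove only Remarks~\ref{rem:cluster} and~\ref{rem:prox}. The variance-reduced and
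  single-loop methods of \citet{CJ} lie outside the class.
\item \textbf{Criterion.} The results concern the residual at the iterates. They do not rule
  out guarantees for the relaxed criterion of \citet{Hu}. Theorems~\ref{thm:lower}
  and~\ref{thm:mdca} use the uniform output rule, while Theorem~\ref{thm:nonsmooth} holds for
  every iterate.
\item \textbf{Dimension.} The dimension of the hard instances grows with the horizon. We have
  not determined the rates in fixed dimension.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Choose $c$ so that $n>448^2$, $\eps^2\le2^{-14}\Delta$ and $\kappa\eps^2\le\Delta/100$. The base
instance is the ramp of slope $\theta=8\eps$, so $D=\Delta/(32\eps)$. Its iterates are defined
for all $t$, also beyond the horizon. By Lemma~\ref{lem:memory}(ii), $a_k<1/32$ for every $k$.

\step{Step 1 (the time scale).}
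Let $m$ be the least integer such that some set $W$ of $m$ consecutive lags has
$\PP(A\in W)\ge1/8$. Then $m\ge2$. Any $2m-1\le3(m-1)$ consecutive lags have total weight below
$3/8$.

By monotonicity, the open interval $(y^{t-m},y^{t+m})$ contains $y^s$ only if $s\ge1$ and
$|s-t|<m$. It is therefore light. Also $\PP(A+K\ge m)\ge\PP(A\ge m-1)\ge7/8$, so
\eqref{eq:speed} gives $y^t-y^{t-m}\le10\eps\le\sqrt{\Delta/\kappa}$. Hence
\begin{equation}
\label{eq:two-sided}
\ell(y^t)\ge\min\{y^t-y^{t-m},\ y^{t+m}-y^t\}.
\end{equation}

\step{Step 2 (lags with weight on both sides).}
Let $S$ be the set of $k\in W$ with
\[
\PP(A\in W,\ A\le k)\ge\tfrac1{32}\qquad\text{and}\qquad\PP(A\in W,\ A>k)\ge\tfrac1{32}.
\]
The lags that fail the first condition form an initial segment of $W$, of weight below $1/32$.
Those that fail the second form a final segment, of weight below $1/32+\max_ka_k<2/32$. Thus
$\PP(A\in S)\ge1/32$, and $|S|\ge n/448^2$ by Lemma~\ref{lem:memory}(ii). Every $k\in S$
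satisfies
\begin{equation}
\label{eq:S}
\PP(k-m<A\le k)\ge\tfrac1{32},\qquad\PP(k<A\le k+m)\ge\tfrac1{32},\qquad k<t_*,
\end{equation}
where the last inequality follows from Lemma~\ref{lem:memory}(i).

\step{Step 3 (the motion is two-sided).}
Put $M^t:=\E\,\omega^{t-K}$ and $\mu_t:=M^t-M^{t-1}\ge0$. Both vanish for $t\le0$.
Equation~\eqref{eq:renewal} reads
\[
y^t=\theta\,\PP(K\le t)+\sum_j\mu_j\,\PP(A\le t-j).
\]
Every term on the right is nondecreasing in $t$. In each of the two differences
in~\eqref{eq:two-sided}, keep only the terms with $t-j\in S$. By~\eqref{eq:S},
\[
\ell(y^t)\ge\frac1{32}\sum_{k\in S}\mu_{t-k}.
\]

\step{Step 4 (summation).}
For $k\in S$, Lemma~\ref{lem:memory}(i) gives
\[
\sum_{t=0}^{T-1}\mu_{t-k}=M^{T-1-k}\ge\PP(K<t_*)\,\omega^{T-2t_*}
\ge\tfrac12\omega^{t_*}\ge\tfrac12D .
\]
Hence $\sum_{t<T}\ell(y^t)\ge|S|D/64$. The method is $\eps$-accurate on the instance of
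Lemma~\ref{lem:hide}, so
\[
\eps T\ge\frac{\sqrt\kappa}{80}\cdot\frac{|S|D}{64}\gtrsim\frac{\sqrt\kappa\,n\Delta}\eps .
\]
Substituting $n=\sigma^2/(b\eps^2)$, and decreasing $c$ if necessary, proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:mdca}}
\label{app:mdca}

\begin{proof}
We take $c$ sufficiently small and show that $T\gtrsim\kappa n\Delta/\eps^2$.

\step{Step 1 (first restrictions).}
Apply Lemma~\ref{lem:memory}(ii) to the set $\{0\}$ and to the first $\lceil1/\alpha\rceil$
lags. This gives
\begin{equation}
\label{eq:alpha}
\alpha<1/32,\qquad1/\alpha\gtrsim n .
\end{equation}
On any ramp, \eqref{eq:order} gives $y^{t+1}-y^t\le\eta\theta$ and
$g^{t+1}-g^t\le\alpha\theta$. Therefore
\begin{equation}
\label{eq:reach}
y^t\le\theta\min\{\eta t,\ 1+\alpha t\}.
\end{equation}
Take $\theta=8\eps$ and $t=t_*\le T/8$, and recall that $D/\theta=\Delta/(256\eps^2)\ge64$. We
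obtain
\begin{equation}
\label{eq:T}
T\ge\frac\Delta{32\eta\eps^2},\qquad T\ge\frac4\alpha .
\end{equation}
In particular, at least half of the times $t<T$ satisfy $t\ge1/\alpha$. If
$\eta<16\alpha/\kappa$, then \eqref{eq:alpha} and~\eqref{eq:T} already prove the theorem.

\step{Step 2 (the case $\eta>4\alpha$).}
Take the ramp with $\theta^2=\Delta/(4(1+\alpha T))$, so that $D=\theta(1+\alpha T)$.
By~\eqref{eq:reach}, $y^t\le D$ for $t\le T$. Hence, for $t<T$,
\[
g^{t+1}-y^{t+1}=(1-\alpha)(1-\eta)(g^t-y^t)+\alpha\theta,\qquad g^0-y^0=\theta .
\]
By induction $g^t-y^t\ge\alpha\theta/(\alpha+\eta)$, so every step has length at least
$\alpha\theta/2$. For $1/\alpha\le t<T$, the interval of radius $\theta/16$ around $y^t$ avoids
$y^0$. It contains at most $1/(4\alpha)+1\le1/(2\alpha)$ of the first $T$ iterates, each of
weight at most $\alpha$, so it is light. Lemma~\ref{lem:hide} gives
\[
\eps\ge\tfrac1{160}\min\bigl\{\sqrt\kappa\,\theta/16,\ \sqrt\Delta\bigr\}.
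\]
Since $\eps^2\le c\Delta$, this forces $\kappa\theta^2\lesssim\eps^2$. Thus
$\alpha T\gtrsim\kappa\Delta/\eps^2$, and~\eqref{eq:alpha} finishes this case.

\step{Step 3 (an instance for $16\alpha/\kappa\le\eta\le4\alpha$).}
Put
\[
\lambda:=\frac{4\alpha}\eta\in\Bigl[1,\frac\kappa4\Bigr],\qquad
\Gamma:=\sigma\sqrt{\frac\alpha b},\qquad
y_*:=\frac\Gamma{4\lambda},\qquad
\beta^2:=\min\Bigl\{\frac{\kappa\lambda y_*^2}{64},\ \Delta\Bigr\}
=\min\Bigl\{\frac{\kappa\eta\sigma^2}{4096\,b},\ \Delta\Bigr\}.
\]
Define $h$ by $h(0)=h'(0)=0$, with $h''=\lambda$ on $(-\infty,y_*)$ and $h''=1$ on
$(y_*,\infty)$. Let $\phi$ be the trapezoid that vanishes outside $(0,y_*)$ and equals $\beta$
on the plateau $[y_*/4,3y_*/4]$. Suppose the segment between $y$ and $y'$ meets $[0,y_*]$ in a
set of length $s$. Then $|\phi(y)-\phi(y')|\le4\beta s/y_*$ and $B_h(y',y)\ge\lambda s^2/2$,
so~\eqref{eq:phi} holds. Let $H_1:\R^2\to\R$ be the function given by Lemma~\ref{lem:ext}.

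With $J:=512(bT)^2$ blocks $(y_i,z_i)$, set
\[
H:=\sum_{i=1}^JH_1(y_i,z_i),\qquad
f:=\sum_{i=1}^J\Bigl(h(y_i)+\tfrac12z_i^2+\tfrac\beta2|z_i|\Bigr)
\quad\text{on }\{\|z\|_1\le\beta/2\},
\]
and $f:=+\infty$ elsewhere. Then $f-H$ vanishes at the origin and is at least
$-\frac\beta2\|z\|_1\ge-\Delta/4$ on $\dom f$. Append one more coordinate carrying the ramp of
slope $\sqrt\Delta/2$, and start at $x^0=0$. The gap is at most $\Delta$. By~\eqref{eq:order},
$x^t\ne x^0$ for $t\ge1$.

The oracle is exact at $x^0$. At any other point, with probability $\alpha/b$, a sample adds a
\emph{kick} $\pm\sigma\sqrt{b/\alpha}$ to the $y_i$-coordinate of the gradient, with a uniform
sign and a uniform block $i$. Otherwise it is exact. This oracle is unbiased and has variance
at most $\sigma^2$. A kick changes $g^t$ by $\pm\Gamma$. With probability at least $1-1/512$,
no block is kicked twice before time $T$. Step~4 is carried out on this event.

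\step{Step 4 (response to a kick).}
We first describe a block $i$ under the hypothesis that $z=0$, and write $y,g,u$ for its
$y_i$-coordinates. The block rests at zero until it is kicked. Afterwards
\[
h'(u)=g,\qquad y^+=y+\eta(u-y),\qquad g^+=(1-\alpha)g+\alpha h'(y^+).
\]
After a negative kick, $y$ and $g$ stay nonpositive, so $\phi(y)=0$.

After a positive kick the block starts from $(y,g)=(0,\Gamma)$ at age $0$. The inequalities
$0\le h'(y)\le g\le\Gamma$ are preserved, so $y$ is nondecreasing. At ages $k\le1/(2\alpha)$ we
have $g\ge(1-\alpha)^k\Gamma\ge\Gamma/2$, and hence $u=y_*+g-\Gamma/4$. At these ages, as long
as $y\le y_*$, it follows that $u-y\in[\Gamma/4,\Gamma]$. Since $\eta\Gamma=16\alpha y_*$, this
means
\[
4\alpha y_*\le y^+-y\le16\alpha y_* .
\]
Consequently $\phi(y)>0$ only at ages $1\le k<1/(4\alpha)$. Moreover $y$ lies on the plateau
during a deterministic set of at least $\lfloor1/(32\alpha)\rfloor\ge1/(64\alpha)$ ages.

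Each gradient after the first has weight at most $\alpha$. So the $z_i$-coordinate of the
estimator stays in $[0,\beta/4]$, below the threshold $\beta/2$. By induction on time, the
hypothesis $z=0$ holds throughout.

\step{Step 5 (the residual).}
Fix $t$ with $1/\alpha\le t<T$. Consider the samples drawn at the times $t-k$ with
$1\le k<1/(4\alpha)$. There are at most $b/(4\alpha)$ of them. The probability that exactly one
is a kick, and that this kick is positive and has a plateau age, is at least
\[
\frac b{64\alpha}\cdot\frac\alpha{2b}\cdot\Bigl(1-\frac14\Bigr)=\frac3{512}.
\]
Subtract the probability of a repeated block. With probability at least $1/256$, the $z$-part
of $\nabla H(x^t)$ has one entry equal to $\beta$ and all others zero. The $z$-part of
$\mathcal T(x^t,0)$ then has norm $\beta/2$, while that of $x^t$ is zero. Averaging over $t$
gives $\eps\ge\beta/1024$.

Since $\eps^2\le c\Delta$, this forces $\kappa\eta\sigma^2/b\lesssim\eps^2$, that is,
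$1/\eta\gtrsim\kappa n$. The first inequality of~\eqref{eq:T} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
With all sums taken over $0\le t<T$, put
\[
\mathsf U:=\sum\E\|u^t-v^t\|^2,\quad
\mathsf B:=\sum\E\|\delta^t\|^2,\quad
\mathsf V:=\sum\E\|e^t\|^2,\quad
\mathsf Q:=\frac{\sigma^2}{b_0\alpha}+\frac{\alpha\sigma^2T}b .
\]

\step{Step 1 (variance).}
The Polyak update gives
$e^{t+1}=(1-\alpha)(e^t-\delta^t)+\alpha(\hat g^{t+1}-\nabla H(x^{t+1}))$. The last term is
centred given the past. Young's inequality therefore gives the usual recursion
\[
\E\|e^{t+1}\|^2\le(1-\alpha)\E\|e^t\|^2+\frac{\E\|\delta^t\|^2}\alpha+\frac{\alpha^2\sigma^2}b .
\]
Together with Lemma~\ref{lem:energy}, this shows by induction that all these expectations are
finite. Summing gives $\mathsf V\le\mathsf B/\alpha^2+\mathsf Q$.

\step{Step 2 (absorbing the drift).}
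Since $2\kappa\eta^2=\alpha^2/2$, Lemma~\ref{lem:energy} gives
\[
\frac{\mathsf U}4+\frac{2\mathsf B}{\alpha^2}\le\frac\Delta\eta+\mathsf V .
\]
Hence $\mathsf V\le\frac12(\Delta/\eta+\mathsf V)+\mathsf Q$, and so
\[
\mathsf V\le\frac\Delta\eta+2\mathsf Q,\qquad\mathsf U\le\frac{8\Delta}\eta+8\mathsf Q .
\]

\step{Step 3 (the two averages stay close).}
By~\eqref{eq:dd}, $v^{t+1}-x^{t+1}=(1-\eta)(v^t-x^t)+\eta(1-\eta)(u^t-v^t)$. Convexity of the
squared norm gives
\[
\|v^{t+1}-x^{t+1}\|^2\le(1-\eta)\|v^t-x^t\|^2+\eta\|u^t-v^t\|^2 .
\]
Summing and using $v^0=x^0$, we get $\sum\E\|v^t-x^t\|^2\le\mathsf U$.

\step{Step 4 (the residual).}
Strong convexity of $f$ gives $\|\mathcal T(x^t,w^t)-u^t\|\le\|e^t\|$. Therefore
\[
\sum\E R(x^t)\le3\sum\E\bigl[\|e^t\|^2+\|u^t-v^t\|^2+\|v^t-x^t\|^2\bigr]
\le3\mathsf V+6\mathsf U\le\frac{51\Delta}\eta+54\mathsf Q .
\]
Dividing by $T$ gives the stated bound.

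\step{Step 5 (the tuning).}
With the stated parameters, the last term of the bound equals $\eps^2/2$. The first two terms
sum to at most $156\sqrt\kappa\,\Delta/(\alpha T)\le\eps^2/2$. Finally,
$bT=\mathcal O(\sqrt\kappa\,\N)$ and $b_0\le1+\sigma^2/\eps^2\le2\N$.
\end{proof}

\end{document}
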